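# Monotone Linear Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the safe linear bandit of Khezeli and Bitar when the safety threshold rises to the expected reward of the best arm played so far. With probability $1-\delta$, the learner must never replace an arm by a worse one. We determine the optimal regret, including its leading constant. On any ellipsoid in dimension $d\ge3$, with Gaussian noise of variance $\sigma^2$, it is $(1-\delta)\,\sigma(d+1)\sqrt{(d-1)\,T\log\log T}$. The lower bound holds for every policy at almost every reward parameter. A learner who knows the horizon can meet the same constraint with regret $O(\sigma d\sqrt T)$, so not knowing the horizon costs a factor of order at least $\sqrt{d\log\log T}$.

## 1 Introduction

We ask how far the guarantees of Khezeli and Bitar (2020) can be strengthened. Their learner chooses arms from an ellipsoid and starts with a known baseline arm. At each stage, with high probability, its expected reward must exceed a threshold set strictly below the baseline reward. Their SEGE algorithm meets this constraint with expected regret $O(\sqrt T\log T)$ at all horizons $T$.

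Their main application is a clinical trial whose baseline is the best treatment known so far. The best known treatment changes during a trial, however, and a fixed threshold allows a late patient to be treated much worse than an earlier one. We therefore let the baseline follow the learner and allow no cutback from it. Each arm must be at least as good as all of its predecessors. This appears to forbid exploration, since any step in an uncertain direction may lead downhill. We show that exploration remains possible and compute what it costs.

### 1.1 Contributions

Define
$$c_2=2\sqrt2,\qquad c_d=(d+1)\sqrt{d-1}\quad(d\ge3).\tag{1}$$

Our main result is a lower bound. On almost every trajectory whose expected reward decreases only finitely often, the regret divided by $\sigma\sqrt{T\log\log T}$ has upper limit at least $c_d$. The constant does not depend on the ellipsoid, the baseline arm or the reward parameter.

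We then construct a policy whose expected reward, with high probability, never decreases, and whose regret constant is arbitrarily close to $c_d$. Thus, at any fixed overall risk level, the threshold of SEGE can be raised to the best reward so far while its regret bound is reduced to $O(\sqrt{T\log\log T})$. No further reduction is possible under this constraint. Finally, we show that the extra factor $\sqrt{d\log\log T}$ disappears when the horizon is known.

### 1.2 Related Literature

Without constraints, the optimal regret on an ellipsoid has order $\sigma d\sqrt T$ (Rusmevichientong and Tsitsiklis 2010; Zhang, Hadiji, and Combes 2025). Such bounds ordinarily carry over to an unknown horizon by restarting the algorithm, which our constraint prevents. Banerjee et al. (2023) show that low regret forces the smallest eigenvalue of the expected information matrix to grow like $\sqrt T$. Our Lemma 3 is a pathwise relative of their result.

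The closest work is that of Khezeli and Bitar (2020) and Moradipari, Thrampoulidis, and Alizadeh (2020). The latter obtain $O(\sqrt T\log T)$ regret on convex arm sets with time-varying baselines. Both papers require a positive cutback from the baseline reward, and their bounds diverge as it vanishes. Conservative bandits (Wu et al. 2016; Kazerouni et al. 2017) constrain only the cumulative reward.

Monotone improvement is a classical goal in reinforcement learning (Kakade and Langford 2002; Thomas, Theocharous, and Ghavamzadeh 2015). There it concerns the value of a randomized policy, which may still sample poor actions. Our constraint applies to the arm actually played. Liu et al. (2024), also motivated by clinical trials, bound the stagewise regret by a decreasing envelope, below which it may oscillate. Chen (2021) requires the arms themselves, rather than their unknown rewards, to be monotone. We know of no earlier regret bound, upper or lower, for linear bandits under our constraint.

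We borrow several tools. The determinant identity and the grouping of stages by determinant are as in Abbasi-Yadkori, Pál, and Szepesvári (2011). The prior–posterior ratio martingale is from Waudby-Smith and Ramdas (2020). The random shift of a geometric schedule is a standard device in online search (Kao, Reif, and Tate 1996). Iterated-logarithm lower bounds in sequential testing go back to Farrell (1964).

### 1.3 Organization

Sections 2 and 3 give the notation and the model. Section 4 describes the algorithm, and Section 5 states the results. The Appendices contain the proofs.

## 2 Notation

We write $\|x\|$ for the Euclidean norm and $\|x\|_A=\sqrt{x^\top Ax}$ for positive semidefinite $A$. The semidefinite order is $\preceq$. Euclidean projection onto a closed convex set $\Theta$ is $\Pi_\Theta$.

## 3 Problem Formulation

### 3.1 Linear Bandit Model

Let $d\ge2$ and $\mathcal X=\{x\in\mathbb R^d:\|x-\bar x\|_{H^{-1}}\le1\}$, with $H$ positive definite. At stage $t$ the learner plays $X_t\in\mathcal X$ and observes $Y_t=\mu_t+\eta_t$, where $\mu_t=\langle X_t,\theta\rangle$. An *admissible policy* chooses $X_t$ as a measurable function of past observations and an independent random seed. It is not given the horizon.

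**Assumption 1.** The variables $\eta_t$ are independent and $\sigma$-sub-Gaussian, with $\sigma>0$ known.

**Assumption 2 (Baseline Arm).** The learner knows $X_0\in\mathcal X$ and constants $S,b_0$ with $0<b_0<S\|X_0\|$ such that
$$\theta\in\Theta=\{\vartheta:\|\vartheta\|\le S,\ \langle X_0,\vartheta\rangle\ge b_0\}.$$

This is the model of Khezeli and Bitar, whose Lemma 2 also uses $b_0>0$. The upper bound on $b_0$ only excludes the case in which $\theta$ is known.

Let $\mu^*=\max_{x\in\mathcal X}\langle x,\theta\rangle$. The *gap* at stage $t$ is $g_t=\mu^*-\mu_t$. The regret is $G_T=\sum_{t\le T}g_t$, and the expected regret is $R_T(\theta)=\mathbb E_\theta[G_T]$.

### 3.2 Monotone Linear Bandit Model

Fix an initial threshold $b<b_0$.

**Definition 1 (Monotonicity Constraint).** A policy is *$\delta$-monotone* if
$$\mathbb P_\theta\,(b\le\mu_1\le\mu_2\le\cdots)\ge1-\delta\qquad\text{for all }\theta\in\Theta.$$

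Such a policy is $(\delta,b)$-safe at every stage in the sense of Khezeli and Bitar.

**Normalization.** Replace $x$ by $H^{-1/2}x$ and $\theta$ by $H^{1/2}\theta/\sigma$, and divide rewards and thresholds by $\sigma$. This divides the regret by $\sigma$. In Section 4 and the Appendices we therefore take $H=I$ and $\sigma=1$.

The transformed set $\Theta$ is compact and convex, has nonempty interior, and satisfies $\langle X_0,\theta\rangle\ge b_0$ throughout. We use nothing else about it. We keep $S$ as a bound on $\|\theta\|$ and put $L=\max_{\mathcal X}\|x\|$, so that $\|\theta\|\ge b_0/L$.

The greedy arm for $\vartheta\neq0$ is $x^*(\vartheta)=\bar x+\vartheta/\|\vartheta\|$, which is Lipschitz on $\Theta$. For $x\in\mathcal X$,
$$\mu^*-\langle x,\theta\rangle\ge\tfrac12\|\theta\|\,\|x-x^*(\theta)\|^2,\tag{2}$$
with equality on the boundary of $\mathcal X$.

## 4 A Monotone Linear Bandit Algorithm

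The *Monotone Exploration with a Reserve* (MER) algorithm deliberately withholds a small amount of reward. Whenever it moves sideways, it releases enough of this reserve to cover the possible loss. It explores one direction at a time and increases its displacement gradually, so that each step is cheapened by the data from earlier steps.

### 4.1 Arms with a Reserve

Given an estimate $\tilde\theta\in\Theta$, let $p=x^*(\tilde\theta)$ and $\tilde\mu=\langle p,\tilde\theta\rangle\ge b_0$. Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $\tilde\theta^\perp$, and let $\gamma_i=\langle e_i,\theta\rangle$. The arm with *reserve* $s\in[0,b_0)$ and *offset* $u\perp\tilde\theta$ is
$$x(s,u)=(1-s/\tilde\mu)(p+u).$$
Its *rescaled reward* $Y_t/(1-s/\tilde\mu)$ has mean $\langle p+u,\theta\rangle$.

**Lemma 1.** *Let $\Delta=\|\tilde\theta-\theta\|$.*

1. *The arm $x(s,u)$ lies in $\mathcal X$ if $(\|u\|+Ls/b_0)^2\le2s/\|\tilde\theta\|$.*
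2. *Its gap is $s+O(\Delta(\Delta+\|u\|+s))$, with a constant depending only on $L,S,b_0$.*
3. *There are linearly independent arms $x_1,\dots,x_d$ in the interior of $\mathcal X$ such that $b<\langle x_1,\theta\rangle<\dots<\langle x_d,\theta\rangle$ for all $\theta\in\Theta$.*

A *start-up of length $n$* plays $x_1,\dots,x_d$ in this order, $n$ times each. It returns the projection onto $\Theta$ of the least-squares estimate. Fix $C_0$ such that $\|v\|\le C_0\max_i|\langle x_i,v\rangle|$ for all $v$.

### 4.2 Exploration Schedule

Let $q_d=\max\{1,(d-1)/2\}$. The inputs are $\epsilon\in(0,1)$, $q>q_d$, $\omega>1$ and integers $J,k_0$. Put $\nu=(q-1)/2>0$ and $\Lambda=\omega^J$. For $1\le j\le J$, define lengths and amplitudes by
$$l_0=1,\quad l_j=\omega^j-\omega^{j-1},\qquad \alpha_0=\alpha_{J+1}=0,\quad\alpha_j=\omega^{\nu j}.$$
The associated precisions and movement costs are
$$Q_0=\frac1J,\qquad Q_j=\min_{c\in\mathbb R}\sum_{i=0}^jl_i(\alpha_i-c)^2,\qquad\kappa_j=\frac{|\alpha_{j+1}-\alpha_j|}{\sqrt{Q_j}}\quad(0\le j\le J).$$

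Draw $W$ uniformly from $[0,1]$, once, and set
$$N_k=\Lambda^{2q(k+W)},\quad M_{k,i}=N_k\Lambda^{i-1},\quad\beta_k=\sqrt{2(1+\epsilon)\log k},\quad r_k=(\beta_kN_k)^{-1/4}.$$

*Cycle* $k\ge k_0$ consists of *sweeps* $i=1,\dots,d-1$, and each sweep consists of *blocks* $j=0,\dots,J$. Block $(k,i,j)$ plays one arm for $\lceil M_{k,i}l_j\rceil$ stages. Its offset, and the amount of reserve released on leaving it, are
$$u_{k,i,j}=\frac{\alpha_j\,e_i}{r_k\sqrt{M_{k,i}}},\qquad D_{k,i,j}=\frac{(1+\epsilon)\beta_k\kappa_j}{\sqrt{M_{k,i}}}.$$
Its reserve $s_{k,i,j}$ is the sum of the releases $D$ over this block and all lexicographically later blocks.

### 4.3 Estimation and Repair

After block $(k,1,0)$, let $\hat\mu$ be the mean of its rescaled rewards, and test whether $|\hat\mu-\tilde\mu|\le\beta_k^{1/4}r_k$.

After a block $(k,i,j)$ with $j\ge1$, regress the rescaled rewards of the current sweep on $\langle u,e_i\rangle$ and an intercept. Let $\hat\gamma_i$ be the slope, and test whether $|\hat\gamma_i|\le\beta_k^{1/4}r_k$.

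If a test fails at the arm $x(s,u)$, the rest of the cycle is replaced by a *repair*. Put $s'=s_{k+1,1,0}$ and $e_0=0$. For $i=0,\dots,d-1$, the repair plays
$$x\big(s-i(s-s')/d,\ u+r_ke_i\big)$$
for $\lceil\beta_k^3N_k\rceil$ stages and records the mean rescaled reward $\bar y_i$. It then sets $\hat\gamma_i=(\bar y_i-\bar y_0)/r_k$ for all $i\ge1$.

**Algorithm 1 (MER)**

1. Obtain $\tilde\theta_{k_0}$ from a start-up of length $\lceil(C_0/r_{k_0})^2\rceil$.
2. For $k=k_0,k_0+1,\dots$:
   - Compute $p=p_k$, $\tilde\mu$ and $e_1,\dots,e_{d-1}$ from $\tilde\theta_k$.
   - Play the blocks of cycle $k$ in order. If a test fails, stop and perform a repair.
   - Solve $\langle p_k,\vartheta\rangle=\hat\mu$ and $\langle e_i,\vartheta\rangle=\hat\gamma_i$ for $1\le i<d$, using the latest values. Set $\tilde\theta_{k+1}=\Pi_\Theta(\vartheta)$.

## 5 Theoretical Results

We first state the guarantees for MER and then show that no policy does better.

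**Theorem 1 (Monotonicity Guarantee).** *Fix $\delta,\epsilon\in(0,1)$, $q>q_d$ and $\omega>1$. For all sufficiently large $J$, and then all sufficiently large $k_0$, MER is admissible and $\delta$-monotone.*

**Theorem 2 (Upper Bound on Expected Regret).** *For every $\delta\in(0,1)$ and $c>c_d$, the inputs can be chosen so that MER is $\delta$-monotone and*
$$\limsup_{T\to\infty}\ \sup_{\theta\in\Theta}\frac{R_T(\theta)}{\sqrt{T\log\log T}}\le c\,\sigma.$$

The lower bound needs much less than Definition 1. Let $\mathcal M$ be the event that $\mu_{t+1}<\mu_t$ for only finitely many $t$.

**Theorem 3 (Lower Bound).** *Let the noise be $\mathcal N(0,\sigma^2)$, and fix any admissible policy. For Lebesgue-almost every $\theta\in\Theta$,*
$$\limsup_{T\to\infty}\frac{G_T}{\sqrt{T\log\log T}}\ge c_d\,\sigma\qquad\mathbb P_\theta\text{-almost surely on }\mathcal M,$$
*and*
$$\limsup_{T\to\infty}\frac{R_T(\theta)}{\sqrt{T\log\log T}}\ge c_d\,\sigma\,\mathbb P_\theta(\mathcal M).$$

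In particular, no finite period of unconstrained exploration helps. The theorem also covers the stagewise formulation $\mathbb P_\theta(\mu_{t+1}<\mu_t)\le\delta_t$ with any summable risk levels, since then $\mathbb P_\theta(\mathcal M)=1$.

We outline the argument for $\sigma=1$; the proof is in Appendix A.4. Let $w_t$ be the posterior standard deviation of the current arm's expected reward. Low regret forces the information matrix to have determinant about $t^{(d+1)/2}$, so $w_t^2$ must average about $d/(2t)$. Playing an arm reduces its standard deviation by about $w_t^3/2$. The learner must therefore keep moving, at speed of order $(d/t)^{3/2}$ in the posterior metric. To avoid infinitely many decreases, nearly all of these moves must gain about $\sqrt{2\log\log t}$ times their length. The gap at stage $t$ is the sum of all future gains, which has order $d^{3/2}\sqrt{(\log\log t)/t}$.

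**Corollary 1 (Optimal Regret).** *For Gaussian noise and every $\delta\in(0,1)$,*
$$\inf_{\delta\text{-monotone policies}}\ \sup_{\theta\in\Theta}\ \limsup_{T\to\infty}\frac{R_T(\theta)}{\sqrt{T\log\log T}}=(1-\delta)\,c_d\,\sigma.$$

The last result shows that a known horizon restores the unconstrained order of regret.

**Theorem 4 (Known Horizon).** *There are policies, one for each large $T$, such that uniformly over $\theta\in\Theta$,*
$$\mathbb P_\theta(b\le\mu_1\le\dots\le\mu_T)\to1\qquad\text{and}\qquad R_T(\theta)\le\big(\tfrac32+o(1)\big)(d-1)\,\sigma\sqrt T.$$

All of these results are asymptotic in $T$ with the problem fixed. MER is designed to attain the leading constant, and we have not optimized its start-up period.

## Appendices

### A.1 Proof of Lemma 1

Let $z=\tilde\theta/\|\tilde\theta\|$ and $\lambda=s/\tilde\mu$. Then $x(s,u)-\bar x=z-\lambda p+(1-\lambda)u$. Since $u\perp z$ and $\lambda\langle p,z\rangle=s/\|\tilde\theta\|$,
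$$\|x(s,u)-\bar x\|^2=1-2s/\|\tilde\theta\|+\|(1-\lambda)u-\lambda p\|^2.$$
This proves part 1.

The gap equals
$$s+(\mu^*-\langle p,\theta\rangle)+\langle\lambda p-(1-\lambda)u,\ \theta-\tilde\theta\rangle.$$
The middle term is $O(\Delta^2)$ by the equality case of (2). This proves part 2.

For part 3, take an interior point $x$ so close to $X_0$ that $\langle x,\theta\rangle>b$ on $\Theta$. For small $\xi>0$, the points $x+i\xi X_0$ are interior and satisfy the required strict inequalities, because $b_0>0$. By compactness, these properties survive a small perturbation that makes the points linearly independent. ∎

### A.2 Proof of Theorem 1

We begin with a property of the schedule.

**Lemma 2.** *There is $c>0$, depending only on $q$ and $\omega$, such that $Q_j\ge c\,\omega^{qj}$ for $j\ge1$. Moreover,*
$$\lim_{\omega\downarrow1}\lim_{J\to\infty}\frac1{J\log\omega}\sum_{j=0}^J\kappa_j\sqrt{\omega^j+5}=\frac{(q+1)\sqrt q}2.$$

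*Proof.* For $j\ge1$, the number $Q_j$ is positive and does not depend on $J$. The ratio $Q_j/\omega^{qj}$ is the variance of $\alpha_I/\alpha_j$ when $\mathbb P(I=i)=l_i/\omega^j$ for $0\le i\le j$. As $j\to\infty$, it converges to $v_\omega=\operatorname{Var}(\omega^{-\nu K})>0$, where $K$ is geometric with $\mathbb P(K\ge i)=\omega^{-i}$. This proves the first claim.

In the sum, the term $j=0$ is $O(\sqrt J)$ and the term $j=J$ is $O(1)$. The other terms converge to $(\omega^\nu-1)/\sqrt{v_\omega}$ as $j$ grows. As $\omega\downarrow1$, the law of $\omega^{-K}$ tends to the uniform law on $[0,1]$, so
$$v_\omega\to\frac{\nu^2}{(2\nu+1)(\nu+1)^2}.$$
The double limit is therefore $(\nu+1)\sqrt{2\nu+1}$, as claimed. ∎

Below, asymptotic notation in $k$ is uniform in $\theta$, $W$ and the history. Constants may depend on the problem and on $\epsilon,q,\omega,J$, but not on $k_0$.

*Admissibility.* Put
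$$\varrho_k=\beta_k/\sqrt{N_k}=\beta_k^{3/2}r_k^2.$$
In cycle $k$, including a repair, every reserve and every release lies between two positive multiples of $\varrho_k$. Every offset satisfies $\|u\|^2=O(\beta_kr_k^2)=o(\varrho_k)$. By Lemma 1, all arms lie in $\mathcal X$ when $k_0$ is large.

*Estimation errors.* The error of each statistic $\hat\mu$ or $\hat\gamma_i$ is a linear combination of noise variables. Its coefficients are determined when the cycle or repair begins, before that noise is drawn. Call the Euclidean norm of the coefficients the *scale* of the statistic. Rescaling multiplies the noise by $1+o(1)$, so the scales are at most:

- $2N_k^{-1/2}$ for $\hat\mu$;
- $(1+o(1))\,r_k/\sqrt{Q_j}$ for the slope after block $j$, since the centered sum of squares of the regressor is at least $Q_j/r_k^2$;
- $2r_k/\beta_k$ for a slope from a repair.

Let $Z_k$ be the largest ratio of absolute error to scale among the statistics computed in cycle $k$. Define $Z_{k_0-1}$ in the same way from the $d$ sample means of the start-up. A union bound gives
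$$\mathbb P_\theta(Z_k>z\mid W)\le Ce^{-z^2/2}.\tag{3}$$

The component of $p_k$ along $\tilde\theta_k$ is at least $b_0/S$. Hence there is $C_1$, depending only on $d,L,S,b_0$, such that
$$\|v\|\le C_1\max\{|\langle p_k,v\rangle|,\ \max_i|\langle e_i,v\rangle|\}\qquad\text{for all }v.\tag{4}$$

We have $r_{k+1}=(1+o(1))\Lambda^{-q/2}r_k$ and $Q_J\ge c\Lambda^q$. Thus, for large $k$, all statistics used in the update have scale at most $C_2r_{k+1}$, with $C_2$ independent of $J$. Take $J\ge(C_1C_2)^2$. Since projection is nonexpansive,
$$\Delta_k:=\|\tilde\theta_k-\theta\|\le\sqrt J\,Z_{k-1}\,r_k.\tag{5}$$
This also holds for $k=k_0$, by the choice of the start-up length.

*Monotonicity.* By (3), the event that $Z_k\le\beta_k$ for all $k\ge k_0-1$ fails with probability at most $C\sum_{k\ge k_0-1}k^{-1-\epsilon}$. This is at most $\delta$ for large $k_0$. We work on this event.

The start-up arms have increasing rewards above $b$, and their gaps are bounded away from zero. The first arm of cycle $k_0$ has a smaller gap when $k_0$ is large, by Lemma 1 and (5).

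An arm $x(s,u)$ of cycle $k$ has expected reward $\langle P,\theta\rangle-s+o(\varrho_k)$, where $P=p_k+u$. Consider a change of arm from $(P,s)$ to $(P',s')$. Since $s-s'$ is at least a positive multiple of $\varrho_k$, it suffices to prove
$$\langle P-P',\theta\rangle\le\frac{s-s'}{1+\epsilon}+o(\varrho_k).\tag{6}$$
The first arm of a repair equals its predecessor, so there are three cases.

*Case 1: a scheduled move out of block $(k,i,j)$.* We have
$$|\gamma_i|\le(1+o(1))\,\beta_kr_k/\sqrt{Q_j}.$$
For $j=0$ this follows from $|\gamma_i|\le\Delta_k$ and (5). For $j\ge1$ it follows from the passed test and $Z_k\le\beta_k$. The change of offset therefore loses at most $(1+o(1))\beta_k\kappa_j/\sqrt{M_{k,i}}$, as (6) requires.

After the last block of the cycle, $p_k$ is also replaced by $p_{k+1}$. All tests have passed, so (4) gives $\|\tilde\theta_{k+1}-\tilde\theta_k\|\le C_1\beta_k^{1/4}r_k$. Since $p_{k+1}$ is greedy for $\tilde\theta_{k+1}$,
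$$\langle p_k-p_{k+1},\theta\rangle\le\langle p_k-p_{k+1},\theta-\tilde\theta_{k+1}\rangle=O(\beta_k^{5/4}r_k^2)=o(\varrho_k).$$

*Case 2: a move within a repair.* Here $P-P'$ is orthogonal to $\tilde\theta_k$ and has norm at most $2r_k$. The loss is at most $2r_k\Delta_k=O(\beta_kr_k^2)=o(\varrho_k)$.

*Case 3: the move out of a repair.* The scale bounds and (4) give $\Delta_{k+1}=O(r_k)$. Hence $\langle P',\theta\rangle\ge\mu^*-O(r_k^2)$. Also $\|P-\bar x\|^2=1+\|u\|^2$, so $\langle P,\theta\rangle\le\mu^*+O(\|u\|^2)$. Both errors are $o(\varrho_k)$. ∎

### A.3 Proof of Theorem 2

Take $J$ and $k_0$ as in Theorem 1, with $\Lambda\ge2$. We no longer restrict attention to the event used there. By Lemma 1 and (5), an arm of cycle $k$ with reserve $s$ has gap at most
$$s+O\big((1+Z_{k-1}^2)N_k^{-1/2}\big).\tag{7}$$

*Estimation errors and repairs.* Condition on $W$. Cycle $k$ has $O(N_k)$ scheduled stages. By (3), the second term of (7) contributes $O(\sqrt{N_k})$ in expectation over these stages.

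By (5) and the scale bounds, a test can fail only if $\max(Z_{k-1},Z_k)$ exceeds a positive multiple of $\beta_k^{1/4}$. This has probability $O(e^{-c'\sqrt{\beta_k}})$ for some $c'>0$. A repair has $O(\beta_k^3N_k)$ stages, so by (7) and Cauchy–Schwarz its expected regret is $o(\sqrt{N_k})$.

A cycle $k>k_0$ can begin by stage $T$ only if $N_{k-1}\le T$. These contributions and the start-up therefore total $O(\sqrt T)$.

*The reserve.* Let $E_{k,i,j}$ be the last stage of block $(k,i,j)$ in the timetable with no start-up and no repairs. For large $k_0$, a repair is longer than its whole scheduled cycle. Hence no scheduled stage is played earlier than its position in this timetable. The reserves of the scheduled stages played by time $T$ thus sum to at most
$$\sum_{k,i,j}D_{k,i,j}\min\{T,E_{k,i,j}\}.\tag{8}$$

Since $2q>d-1$, the units $M_{k,i}$ of consecutive sweeps grow by a factor of at least $\Lambda$. For large $k_0$, each sweep lasts at most twice the next unit. The sweeps before $(k,i)$ therefore last at most $4M_{k,i}$ stages, and $E_{k,i,j}\le M_{k,i}(\omega^j+5)$.

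Fix $i,j$ and put $v_k=\log(M_{k,i}(\omega^j+5)/T)$. The corresponding term of (8) is at most
$$(1+\epsilon)\,\kappa_j\sqrt{\omega^j+5}\ \sqrt T\,\beta_k\,e^{-|v_k|/2}.$$
Since $k=O(\log T+|v_k|)$,
$$\beta_k\le\sqrt{2(1+\epsilon)\log\log T}+O\big(\sqrt{\log(2+|v_k|)}\big).$$
The $v_k$ form an arithmetic progression with step $2qJ\log\omega$ and a uniform random shift. Averaging over $W$ turns the sum over $k$ into an integral, and $\int_{\mathbb R}e^{-|v|/2}dv=4$. We obtain
$$\limsup_{T\to\infty}\sup_\theta\frac{R_T(\theta)}{\sqrt{T\log\log T}}\le(1+\epsilon)^{3/2}\,\frac{2\sqrt2\,(d-1)}{qJ\log\omega}\sum_{j=0}^J\kappa_j\sqrt{\omega^j+5}.$$

By Lemma 2, the right side can be made arbitrarily close to $\sqrt2(d-1)(q+1)/\sqrt q$. This tends to $c_d$ as $q\downarrow q_d$. ∎

### A.4 Proof of Theorem 3

A policy is defined for all reward sequences, so it can be run under any $\theta\in\mathbb R^d$. Draw $\theta\sim\mathcal N(0,I)$ and let $\mathbb P$ be the joint law. By Fubini's theorem, a $\mathbb P$-almost sure statement holds $\mathbb P_\theta$-almost surely for almost every $\theta$.

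Let $\mathcal F_t$ be generated by the seed and $Y_1,\dots,Y_t$, so that $X_{t+1}$ is $\mathcal F_t$-measurable. Put
$$V_t=I+\sum_{s\le t}X_sX_s^\top,\qquad\hat\theta_t=V_t^{-1}\sum_{s\le t}X_sY_s.$$
Given $\mathcal F_t$, the law of $\theta$ is $\mathcal N(\hat\theta_t,V_t^{-1})$. The same holds at a stopping time, on the event that it is finite.

Let $\mathcal G$ be the event that $\theta\in\Theta$, that $\mathcal M$ occurs, and that $G_t\le\sqrt t\log^2t$ for all large $t$. On $\mathcal G$ we have $\mu_t\to\mu^*>0$. In pathwise statements, implied constants may depend on the trajectory. Write $x^*=x^*(\theta)$.

**Lemma 3 (Information Growth).** *Let $B_t=t\,x^*x^{*\top}+\sqrt t\,I$ and $C=7d+2$. Almost surely on $\mathcal G$, for all large $t$,*
$$(\log t)^{-C}B_t\preceq V_t\preceq(\log t)^{C}B_t.$$
*In particular, $\log\det V_t=\frac{d+1}2\log t+O(\log\log t)$.*

*Proof.* We have $X_sX_s^\top\preceq2x^*x^{*\top}+2\|X_s-x^*\|^2I$. Summing and using (2) gives $V_t\preceq(\log t)^3B_t$ for large $t$.

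For the other direction, let $\bar X_t$ and $\bar Y_t$ be the averages of the first $t$ arms and rewards, and let $z_t=\bar X_t-\bar x$. Consider the $\mathcal F_t$-measurable set
$$K_t=\big\{\vartheta:\ \operatorname{dist}(\vartheta,\mathbb Rz_t)\le t^{-1/4}\log^2t,\ \ |\langle\bar X_t,\vartheta\rangle-\bar Y_t|\le t^{-1/2}\log t\big\}.$$
Applying (2) to $\bar X_t$ gives $\|z_t-\theta/\|\theta\|\|^2\le2G_t/(t\|\theta\|)$. Also, $|\sum_{s\le t}\eta_s|\le\sqrt t\log t$ eventually, almost surely. Hence on $\mathcal G$ we eventually have
$$\theta\in K_t\qquad\text{and}\qquad\langle\bar X_t,z_t\rangle\ge1/\log t,\tag{9}$$
the latter because $\langle\bar X_t,z_t\rangle\to\mu^*/\|\theta\|>0$.

Under the second condition in (9), each line parallel to $z_t$ meets $K_t$ in a segment of length at most $2t^{-1/2}\log^2t$. Thus
$$\operatorname{vol}(K_t)\le2^d\,t^{-(d+1)/4}(\log t)^{2d}.$$
The posterior density is at most $(2\pi)^{-d/2}\sqrt{\det V_t}$. Consequently,
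$$\mathbb P\big(\text{(9) holds and }\det V_t\le t^{(d+1)/2}(\log t)^{-4d-4}\big)\le(\log t)^{-2}.$$

Apply the Borel–Cantelli lemma along $t=2^k$. Since $\det V_t$ is nondecreasing and $\det B_t\asymp t^{(d+1)/2}$, on $\mathcal G$ we eventually have $\det V_t\ge(\log t)^{-4d-5}\det B_t$. The eigenvalues of $B_t^{-1/2}V_tB_t^{-1/2}$ are at most $(\log t)^3$, so each is at least $(\log t)^{-7d-2}$. ∎

We next show that acquiring this information requires movement. Define
$$h_t=X_{t+1}-X_t,\qquad m_t=\|h_t\|_{V_t^{-1}},$$
$$w_t=\|X_t\|_{V_{t-1}^{-1}},\qquad a_t=|\mu_t|/\|\theta\|_{V_{t-1}},\qquad y_t=\sqrt{w_t^2-a_t^2}.$$
Cauchy–Schwarz gives $a_t\le w_t$. Subtracting $a_t^2$ discounts the information that is gained by standing still.

**Lemma 4 (Movement).** *With $\phi_t=[(1+w_t^2)(1+a_t^2)]^{-1/2}$,*
$$m_t\ge y_{t+1}-\phi_ty_t.\tag{10}$$
*Moreover, almost surely on $\mathcal G$, we have $w_t\to0$, $ta_t^2\to1$ and*
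$$\sum_{s\le t}y_s^2=\frac{d-1}2\log t+O(\log\log t).\tag{11}$$

*Proof.* Let $P_t=V_t^{-1}-\theta\theta^\top/\|\theta\|_{V_t}^2$. Then $0\preceq P_t\preceq V_t^{-1}$ and $y_{t+1}=\|X_{t+1}\|_{P_t}$. By the Sherman–Morrison formula,
$$\|X_t\|_{P_t}^2=\frac{w_t^2}{1+w_t^2}-\frac{a_t^2}{1+a_t^2}=\phi_t^2y_t^2.$$
The triangle inequality for $\|\cdot\|_{P_t}$ proves (10).

Since $\|\theta\|_{V_t}^2=\|\theta\|^2+\sum_{s\le t}\mu_s^2$ and $\mu_t\to\mu^*>0$, we have $ta_t^2\to1$. Also,
$$\sum_{s\le t}\log(1+w_s^2)=\log\det V_t,\qquad\sum_{s\le t}\log(1+a_s^2)=\log\frac{\|\theta\|_{V_t}^2}{\|\theta\|^2}=\log t+O(1).$$
Lemma 3 gives $w_t^2\le t^{-1/3}$ for large $t$, and then $\sum_{s\le t}w_s^2=O(\log t)$. Summing over dyadic ranges shows that $\sum_tw_t^4<\infty$. Replacing $\log(1+x)$ by $x$ therefore changes each displayed sum by $O(1)$. Subtracting them and using Lemma 3 proves (11). ∎

Fix $\epsilon\in(0,1/2)$. For an integer $n$, put
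$$\ell=e^n,\qquad t_0=\lceil\ell\rceil,\qquad T=\lfloor e^\ell\rfloor,\qquad\beta=\sqrt{2n}.$$
Call a stage $t\in[t_0,T]$ *cheap* if $\mu_{t+1}-\mu_t<(1-2\epsilon)\beta m_t$.

**Lemma 5 (Cheap Stages Are Rare).** *Almost surely on $\mathcal G$, for all large $n$, the logarithms of the cheap stages can be covered by $O(n\,\ell^{1-\epsilon^2/8})$ unit intervals.*

*Proof.* Let $E_t=\|\theta-\hat\theta_t\|_{V_t}^2$. Call $t$ *inaccurate* if $E_t>\epsilon^2\beta^2$. Call it *risky* if $m_t>0$ and $\langle h_t,\hat\theta_t\rangle<(1-\epsilon)\beta m_t$. By Cauchy–Schwarz, every cheap stage is inaccurate or risky.

*Inaccurate stages.* Say that $t$ has level $j$ if $j\le\log\det V_t<j+1$. There are deterministically $O(\ell)$ levels up to stage $T$. Fix $j$, and let $\tau$ be the first $t\ge0$ with $\log\det V_t\ge j$.

Let $\pi_t$ be the posterior density. On $\{\tau<\infty\}$, the process $A_t=\pi_\tau(\theta)/\pi_t(\theta)$, $t\ge\tau$, is a nonnegative martingale for $\mathcal F_t\vee\sigma(\theta)$, starting at one. Indeed, $A_{t+1}/A_t$ is the predictive density of $Y_{t+1}$ divided by its true density. For $t$ of level $j$,
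$$E_t=E_\tau+2\log A_t+\log\frac{\det V_t}{\det V_\tau}\le E_\tau+2\log A_t+1.$$
Given $\mathcal F_\tau$, the variable $E_\tau$ is $\chi_d^2$. By Ville's inequality, level $j$ contains an inaccurate stage with probability at most
$$\mathbb P(\chi^2_d>\epsilon^2n)+e^{(1-\epsilon^2n)/2}=O(\ell^{-\epsilon^2/4}).$$

By Markov's inequality, there are more than $\ell^{1-\epsilon^2/8}$ such levels with probability $O(\ell^{-\epsilon^2/8})$. This is summable in $n$, so it happens only finitely often. By Lemma 3, the stages in $[t_0,T]$ of any one level have logarithms in an interval of length $O(n)$. This covers the inaccurate stages.

*Risky stages.* Whether $t$ is risky is determined by $\mathcal F_t$. Let $\tau_1$ be the first risky stage $t\ge t_0$. Let $\tau_{j+1}$ be the first risky stage $t>\tau_j$ with $V_t\succeq\ell V_{\tau_j}$. When these times are finite, put
$$\xi_j=\frac{\langle h_{\tau_j},\theta\rangle}{m_{\tau_j}},\qquad\xi_j'=\frac{\langle h_{\tau_j},\hat\theta_{\tau_{j+1}}\rangle}{m_{\tau_j}}.$$

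Given $\mathcal F_{\tau_j}$, the variable $\xi_j$ is normal with variance one and mean below $(1-\epsilon)\beta$. Hence, for large $n$,
$$\mathbb P(\xi_j<-2\mid\mathcal F_{\tau_j})\ge e^{-(1-\epsilon)^2n-O(\sqrt n)}\ge\ell^{-(1-\epsilon)}.$$
Given $\mathcal F_{\tau_{j+1}}$, the difference $\xi_j-\xi'_j$ is centered normal with variance at most $1/\ell$. It exceeds one in absolute value with probability at most $2e^{-\ell/2}$.

The event $F_j=\{\tau_j<\infty,\ \xi_i'\ge-1\text{ for all }i<j\}$ belongs to $\mathcal F_{\tau_j}$. The two preceding bounds give
$$\mathbb P(F_{j+1})\le(1-\ell^{-(1-\epsilon)})\,\mathbb P(F_j)+2e^{-\ell/2}.$$
With $K=\lceil\ell^{1-\epsilon/2}\rceil$, it follows that
$$\mathbb P(\tau_{K+1}<\infty,\ \xi_j\ge0\text{ for all }j\le K)\le e^{-\ell^{\epsilon/2}}+4Ke^{-\ell/2},$$
which is summable in $n$. On $\mathcal M$, all the $\xi_j$ are nonnegative once $n$ is large. Thus, almost surely on $\mathcal M$, we have $\tau_{K+1}=\infty$ for all large $n$.

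Finally, let $t\in[t_0,T]$ be risky, and let $\tau_j$ be the last selected time not exceeding $t$. Then $V_t\not\succeq\ell V_{\tau_j}$. Lemma 3 gives $V_t\succeq\ell^{-2C}\sqrt{t/\tau_j}\,V_{\tau_j}$. Hence $\log t-\log\tau_j=O(n)$, and $O(nK)$ unit intervals cover the risky stages. ∎

*Completion of the proof.* Work on $\mathcal G$ and let $n\to\infty$. Let $\mathcal Z\subset\mathbb R$ consist of the logarithms of the cheap stages and the complement of $(\log t_0,\log T)$. Define
$$\chi_t=\min\{1,\operatorname{dist}(\log t,\mathcal Z)\},\qquad\mathcal E=\{t\in(t_0,T]:\min(\chi_{t-1},\chi_t)<1\}.$$
By (11), the stages up to $T$ whose logarithms lie in one unit interval contribute $O(n)$ to $\sum(y_t^2+1/t)$. Lemma 5 and (11) therefore give
$$\sum_{t\in\mathcal E}\Big(y_t^2+\frac1t\Big)=o(\ell),\qquad\sum_t\frac{\chi_t}t=\ell+o(\ell),\qquad\sum_t\chi_ty_t^2=\frac{d-1}2\ell+o(\ell).\tag{12}$$

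Multiply (10) by $\chi_t\sqrt t$ and sum by parts:
$$\sum_t\chi_t\sqrt t\,m_t\ge\sum_t\chi_ty_t\big(\sqrt{t-1}-\phi_t\sqrt t\big)+\sum_t(\chi_{t-1}-\chi_t)\sqrt{t-1}\,y_t.$$
The last sum is supported on $\mathcal E$. Since $|\chi_t-\chi_{t-1}|\le1/(t-1)$, its terms are at most $y_t^2+1/t$ in absolute value. It is therefore $o(\ell)$.

By Lemma 4, $1-\phi_t=(\frac12+o(1))(y_t^2+2/t)$, and hence
$$\sqrt{t-1}-\phi_t\sqrt t=\big(\tfrac12+o(1)\big)\sqrt t\,\big(y_t^2+1/t\big).$$
With $f(x)=x^{3/2}+x^{1/2}$, we conclude that
$$2\sum_t\chi_t\sqrt t\,m_t\ge(1-o(1))\sum_t\frac{\chi_t}t\,f(ty_t^2)-o(\ell).\tag{13}$$

The function $f$ lies above its tangent at any point $v^2\ge1$, because for $u\ge0$ and $v\ge1$,
$$f(u^2)-f(v^2)-f'(v^2)(u^2-v^2)=(u-v)^2\Big(u+\frac{v^2-1}{2v}\Big)\ge0.$$
Insert the tangent at $q_d$ into (13) and use (12). This gives
$$2\sum_t\chi_t\sqrt t\,m_t\ge\Big[f(q_d)+f'(q_d)\Big(\frac{d-1}2-q_d\Big)-o(1)\Big]\ell=\Big(\frac{c_d}{2\sqrt2}-o(1)\Big)\ell.\tag{14}$$

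For large $n$, the gaps are nonincreasing from $t_0$ on. Since $\chi_t$ vanishes at cheap stages, $g_t-g_{t+1}\ge(1-2\epsilon)\beta\chi_tm_t$ on $[t_0,T]$. The gaps are also bounded and nonnegative, so summation by parts gives
$$2\sum_{t=t_0}^T\sqrt t\,(g_t-g_{t+1})\le O(\sqrt\ell)+(1+o(1))\sum_{t\le T}\frac{g_t}{\sqrt t}.$$
Combine these two inequalities with (14), and let $\epsilon$ tend to zero along a sequence. Almost surely on $\mathcal G$,
$$\liminf_{n\to\infty}S_n\ge c_d,\qquad\text{where }S_n=\frac2{\ell\sqrt n}\sum_{t\le T}\frac{g_t}{\sqrt t}.\tag{15}$$

One more summation by parts gives
$$\limsup_nS_n\le\limsup_t\frac{G_t}{\sqrt{t\log\log t}},\qquad\limsup_n\mathbb E_\theta[S_n]\le\limsup_t\frac{R_t(\theta)}{\sqrt{t\log\log t}}.\tag{16}$$
This proves the first assertion on $\mathcal G$. For $\theta\in\Theta$, it is immediate on $\mathcal M\setminus\mathcal G$, where $G_t>\sqrt t\log^2t$ infinitely often.

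For the second assertion we may assume $R_t(\theta)=O(\sqrt{t\log\log t})$. Markov's inequality then gives
$$\mathbb P_\theta\big(G_{2^{k+1}}>2^{k/2}\log^2(2^k)\big)=O\big(k^{-2}\sqrt{\log k}\big).$$
By Borel–Cantelli, $\mathbb P_\theta(\mathcal G)=\mathbb P_\theta(\mathcal M)$. Fatou's lemma, (15) and (16) complete the proof. ∎

### A.5 Proof of Corollary 1

The lower bound follows from Theorem 3, since $\Theta$ has positive measure.

For the upper bound, we first recall the phased policy of Rusmevichientong and Tsitsiklis (2010), in our setting. In round $k$ it plays $x_1,\dots,x_d$ once each, and then plays the greedy arm $k$ times. The greedy arm uses the projected least-squares estimate from the exploratory stages, whose mean squared error is $O(1/k)$. By (2), each round has expected regret $O(1)$, so $R_T=O(\sqrt T)$.

Fix $\delta'\in(0,\delta)$ and $c>c_d$. Run this policy with probability $\delta-\delta'$, and otherwise run the $\delta'$-monotone policy of Theorem 2. The mixture is $\delta$-monotone, with regret constant at most $(1-\delta+\delta')c$. Let $\delta'\downarrow0$ and $c\downarrow c_d$. ∎

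### A.6 Proof of Theorem 4

*The policy.* Run a start-up of length $\lceil T^{2/5}\rceil$ to obtain $\tilde\theta$. Its error $\Delta$ satisfies $\mathbb E[\Delta^4]=O(T^{-4/5})$. Put
$$B=\|\tilde\theta\|,\qquad a=T^{-1/10},\qquad n=\big\lceil\sqrt T/(2Ba^2)\big\rceil.$$
Play the $2(d-1)$ arms $x(s,\pm ae_i)$ for $n$ stages each, lowering $s$ in equal steps from $Ba^2$ at the first arm to $\frac23Ba^2$ at the last. By Lemma 1, these arms lie in $\mathcal X$ for large $T$.

Let $\hat\gamma_i$ be the difference of the mean rescaled rewards at $\pm ae_i$, divided by $2a$. For the remaining stages, play $x^*(\vartheta)$ with $\vartheta=\tilde\theta+\sum_i\hat\gamma_ie_i$.

*Regret.* By Lemma 1, the start-up and the exploration have expected regret at most $(d-1)\sqrt T+O(T^{2/5})$. Given $\tilde\theta$, each $\hat\gamma_i$ is unbiased with variance at most $(1+o(1))B/\sqrt T$.

Put $\theta'=\tilde\theta+\sum_i\gamma_ie_i$. Both $\vartheta$ and $\theta'$ have norm at least $B$, so
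$$\|x^*(\vartheta)-x^*(\theta')\|\le\|\hat\gamma-\gamma\|/B.$$
The vectors $\theta$ and $\theta'$ have the same component orthogonal to $\tilde\theta$, of length at most $\Delta$. Their components along $\tilde\theta$ differ by at most $\Delta$. Hence $\|x^*(\theta')-x^*(\theta)\|=O(\Delta^2)$.

Since $\mathbb E[\|\theta\|/B]\to1$, Minkowski's inequality and the equality case of (2) bound the expected gap of the final arm by $(1+o(1))(d-1)/(2\sqrt T)$. The regret bound follows.

*Monotonicity.* By Markov's inequality, with probability tending to one, $\Delta\le T^{-3/20}$ and the final gap is at most $Ba^2/2$. On this event, each exploratory arm has gap $s+o(a^2)$ by Lemma 1. For large $T$, these gaps decrease from arm to arm, lie below the start-up gaps, and exceed the final gap. ∎

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.

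Banerjee, D.; Ghosh, A.; Ray Chowdhury, S.; and Gopalan, A. 2023. Exploration in linear bandits with rich action sets and its implications for inference. *AISTATS*. arXiv:2207.11597.

Chen, N. 2021. Multi-armed bandit requiring monotone arm sequences. *NeurIPS*. arXiv:2106.03790.

Farrell, R. H. 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

Kao, M.-Y.; Reif, J. H.; and Tate, S. R. 1996. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation* 131.

Kazerouni, A.; Ghavamzadeh, M.; Abbasi-Yadkori, Y.; and Van Roy, B. 2017. Conservative contextual linear bandits. *NeurIPS*.

Khezeli, K., and Bitar, E. 2020. Safe linear stochastic bandits. *AAAI*. arXiv:1911.09501.

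Liu, J.; Li, Y.; Wang, R.; and Yang, L. F. 2024. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*. arXiv:2402.12711.

Moradipari, A.; Thrampoulidis, C.; and Alizadeh, M. 2020. Stage-wise conservative linear bandits. *NeurIPS*. arXiv:2010.00081.

Rusmevichientong, P., and Tsitsiklis, J. N. 2010. Linearly parameterized bandits. *Mathematics of Operations Research* 35.

Thomas, P. S.; Theocharous, G.; and Ghavamzadeh, M. 2015. High confidence policy improvement. *ICML*.

Waudby-Smith, I., and Ramdas, A. 2020. Confidence sequences for sampling without replacement. *NeurIPS*.

Wu, Y.; Shariff, R.; Lattimore, T.; and Szepesvári, C. 2016. Conservative bandits. *ICML*.

Zhang, R.; Hadiji, H.; and Combes, R. 2025. Linear bandits on ellipsoids: Minimax optimal algorithms. *COLT*. arXiv:2502.17175.
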